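\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\Piv}{\mathrm{Piv}}
\newcommand{\Inp}{\mathrm{Inp}}
\newcommand{\op}{\mathbf{1}_{\mathrm{open}}}
\newcommand{\cl}{\mathbf{1}_{\mathrm{closed}}}
\newcommand{\ws}[1]{\bigl\langle #1 \bigr\rangle}

\title{The Exact Approximation Ratio of Pivot for Consensus Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus clustering asks for a partition of a ground set $V$ that has the fewest pairwise disagreements with $k$ given partitions. A standard method is the Pivot algorithm of Ailon, Charikar and Newman. They proved that Pivot is an expected 2-approximation, which is no better than returning a random input, and that the better of the two is an $11/7$-approximation. They left open whether these bounds are tight.

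We show that neither bound is tight, and that the approximation ratio of Pivot is exactly $5/3$. The upper bound holds for any number of inputs. The lower bound holds for every order of the pivots, so no rule for selecting pivots has a better worst case than choosing them at random. The triangle inequality alone cannot give a ratio below 2, and a round-by-round comparison with the optimum cannot give $5/3$. Our proof uses a new inequality that spans all rounds of Pivot and holds on every graph. The same method shows that the better of Pivot and a random input has ratio between $7/5$ and $3/2$. Both upper bounds carry over to Pivot on $R$ sampled inputs with a loss of $O(1/\sqrt{R})$.
\end{abstract}

\section{Introduction}

This paper determines how well the Pivot algorithm solves the consensus clustering problem. We are given several clusterings of one ground set and want a single clustering that represents them. Suppose, for instance, that several librarians have each sorted the same books onto shelves. Two shelvings disagree on a pair of books if exactly one of them puts the pair on a common shelf. A consensus shelving minimizes the average number of disagreements with the librarians.

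The problem is a special case of weighted correlation clustering, in which the weight of a pair is the fraction of inputs that separate it. The Pivot algorithm of Ailon, Charikar and Newman \cite{acn} picks a random node, groups it with every remaining node that a majority of the inputs put with it, and repeats. Ailon et al.\ proved a ratio of 2 whenever the weights obey the triangle inequality, as consensus weights do. Returning a random input also has ratio 2, and they obtained $11/7$ by taking the better of the two outputs. They left open the problem of finding tight examples, both under the triangle inequality and for aggregation.

Cordner and Kollios \cite{ck} adapted Pivot to large instances by computing weights only when needed and by sampling the inputs. They state their guarantees as perturbations of the constants 2 and $11/7$. They also point out that, by the known bounds, running Pivot alone has no theoretical advantage over returning a random input.

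We show that it does have an advantage, and we find its size: \emph{the approximation ratio of Pivot for consensus clustering is exactly $5/3$}. In Section~\ref{sec:tools} we develop two inequalities. One bounds from below the number of non-adjacent pairs that Pivot keeps apart during a whole run. The other describes the neighborhood of a node when the weights come from actual clusterings. In Section~\ref{sec:results} we combine them to prove the upper bound of $5/3$ (Theorem~\ref{thm:main}), to lower $11/7$ to $3/2$ (Theorem~\ref{thm:best}), and to obtain guarantees for Pivot on sampled inputs (Theorem~\ref{thm:sample}).

We finish with worst-case instances in Section~\ref{sec:lower}. They show that $5/3$ is tight under every pivot order, that the ratio of the better-of-two algorithm is at least $7/5$, and that 2 is tight if only the triangle inequality is assumed.

\subsection{Related Work}

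\subsubsection{Correlation Clustering}

Correlation clustering is due to Bansal, Blum and Chawla \cite{bbc}. Ratios below 2 were first obtained from strong linear programming relaxations. In that line of work, Cohen-Addad, Lee and Newman \cite{cln} charge costly triples of nodes to other triples with the same center, and Cao et al.\ \cite{cao} use the positive semidefiniteness of a covariance matrix at each node. Our Lemma~\ref{lem:nbhd} is in this spirit, although its quadratic form is chosen adaptively for each neighborhood.

\subsubsection{The Pivot Algorithm}

On unweighted instances Pivot is a 3-approximation \cite{acn}, and no pivot order does better in the worst case \cite{fkkt}. The accounting by bad triples in Section~\ref{sec:pivot} comes from \cite{acn}. Van Zuylen and Williamson \cite{vzw} gave deterministic pivoting rules. Behnezhad et al.\ \cite{bccgm} beat the ratio 3 with a modified algorithm and a non-local charging scheme. Lolck, Thorup and Yan \cite{lty} show that a Pivot step does better than 3 when the graph has no good clusters. For Pivot on consensus instances, we know of no earlier improvement on the bounds 2 and $11/7$.

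\subsubsection{Consensus Clustering}

Consensus clustering is APX-hard even for three inputs \cite{bddj}. Heuristics for it are compared in \cite{gmt,gf,ck}. More elaborate algorithms have better guarantees than Pivot: LP rounding gives $4/3$ \cite{acn,vzw}, and Azgor et al.\ \cite{azgor} recently obtained $1.21+\varepsilon$ in expected time $O_\varepsilon(|V|)$. We do not improve those ratios, and those results do not bound the ratio of Pivot. It is known that $O(\varepsilon^{-2})$ sampled inputs preserve approximation ratios up to $\varepsilon$ \cite{carmel,azgor}. Section~\ref{sec:sampling} uses a version of that second-moment argument with explicit constants.

\section{Pivot on Weighted Instances}

Each pair $e$ of distinct nodes has a distance $d_e\in[0,1]$ and a similarity $s_e=1-d_e$. We set $d_{uu}=0$. The cost of a clustering $\C$ is
\[
\Cost(\C)=\sum_{e\text{ inside a cluster}} d_e+\sum_{e\text{ between clusters}} s_e .
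\]
Let $m_e=\min(d_e,s_e)$, let $x_e=1-2m_e$ be the \emph{margin} of $e$, and let $\LB=\sum_e m_e$.

The \emph{majority graph} $G=(V,E)$ contains every pair with $d_e<1/2$ and no pair with $d_e>1/2$. Ties are broken arbitrarily in advance. We write $N(u)$ for the set of neighbors of $u$, and $N[u]=N(u)\cup\{u\}$. A clustering \emph{flips} a pair if it separates an edge or joins a non-edge. Its cost is $\LB$ plus the margins of the pairs it flips.

Fix an optimal clustering $\C^*$. Put $\xi_e=x_e$ if $\C^*$ flips $e$, and $\xi_e=0$ otherwise. Then
\begin{equation}\label{eq:opt}
\OPT=\LB+\sum_e\xi_e .
\end{equation}

\subsection{The Pivot Algorithm}\label{sec:pivot}

All nodes start out \emph{active}. In round $i$, Pivot chooses a node $z$ uniformly from the active set $U_i$, outputs the cluster $N[z]\cap U_i$, and deactivates the nodes of that cluster. Let $y_e$ be the probability that Pivot flips $e$. The expected cost of Pivot is
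\begin{equation}\label{eq:piv}
\Piv=\LB+\sum_e y_ex_e .
\end{equation}

For a nonempty set $S\subseteq V$ define
\[
\tau(S)=\EE\sum_i\frac{\mathbf 1[S\subseteq U_i]}{|U_i|}.
\]
For each $z\in S$, this is the probability that $z$ becomes a pivot while all of $S$ is active. We write $\tau(u,v,w)$ for $\tau(\{u,v,w\})$, and allow repeated arguments.

A set of three nodes is a \emph{bad triple} if it spans exactly two edges, and a \emph{triangle} if it spans three. A pair is flipped exactly when, with both of its nodes active, the pivot forms a bad triple with it. An edge is kept together exactly when, with both of its nodes active, the pivot is an endpoint or a common neighbor. Therefore
\begin{align}
y_e&=\sum_{\text{bad triples }t\supset e}\tau(t) &&\text{for every pair }e,\label{eq:y}\\
1-y_e&=2\tau(e)+\sum_{\text{triangles }t\supset e}\tau(t) &&\text{for every edge }e.\label{eq:kept}
\end{align}

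\subsection{Consensus Instances}

Given clusterings $\C_1,\dots,\C_k$ of $V$, let $\X$ be one of them chosen uniformly at random, and set $d_{uv}=\PP(\X\text{ separates }u\text{ and }v)$. Then $\Cost(\C)$ is the average number of disagreements between $\C$ and the inputs. The expected cost of a random input is
\begin{equation}\label{eq:inp}
\Inp=\sum_e 2d_es_e=2\,\LB-2\sum_e m_e^2 .
\end{equation}
Our upper bounds hold for any distribution of $\X$. They therefore cover every similarity that is the collision probability of a random hash function, such as the Jaccard and angular similarities \cite{charikar}.

A \emph{wedge} $(w;u,v)$ consists of a center $w$ and an ordered pair $u,v\in N(w)$, possibly with $u=v$. It is \emph{closed} if $u=v$ or $uv\in E$, and \emph{open} otherwise. For a given wedge we abbreviate
\[
a=d_{wu},\qquad b=d_{wv},\qquad d=d_{uv},\qquad s=1-d,\qquad K=a+b-d .
\]
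We also drop the center from subscripts, so that $x_u=x_{wu}=1-2a$ and $\xi_u=\xi_{wu}$. Finally, let
\[
\nu=\PP(\X\text{ separates both }u\text{ and }v\text{ from }w),\qquad
p=\PP(\X\text{ puts }u,v\text{ together and apart from }w).
\]
Thus $0\le p\le\nu\le\min(a,b)$ and $a,b\le 1/2$. Exactly one of $u,v$ is separated from $w$ with probability $a+b-2\nu$, so $d=(a+b-2\nu)+(\nu-p)$. This gives
\begin{equation}\label{eq:K}
K=\nu+p,\qquad a+b-2\nu\ge d-\nu .
\end{equation}
In an open wedge we have $s\le 1/2\le d$ and $x_{uv}=1-2s$, and hence
\begin{equation}\label{eq:open}
a+b+s=1+K,\qquad x_u+x_v+x_{uv}=1-2K,\qquad x_u+x_v=2s-2K .
\end{equation}

For a function $M$ on wedges that is symmetric in $u$ and $v$, define
\[
\ws{M}=\frac12\sum_{w\in V}\ \sum_{u,v\in N(w)}\tau(w,u,v)\,M(w;u,v).
\]
In this sum a bad triple $t$ has total weight $\tau(t)$, at its center. A triangle $t$ has weight $\tau(t)$ at each of its three corners. An edge $e$ has weight $\tau(e)/2$ at each endpoint, through the wedges with $u=v$.

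Over the three corners of a triangle, $K$ sums to $a+b+d$, the product $K(a+b)$ sums to $2(a^2+b^2+d^2)$, and $\xi_u+\xi_v$ counts each side twice. When $u=v$, these three quantities equal $2a$, $4a^2$ and $2\xi_u$. Comparing with \eqref{eq:kept} proves the next lemma.

\begin{lemma}\label{lem:edges}
We have
\begin{gather*}
\sum_{e\in E}(1-y_e)\,d_e=\ws{K\,\cl},\qquad
\sum_{e\in E}(1-y_e)\,2d_e^2=\ws{K(a+b)\,\cl},\\
\sum_{e\in E}(1-y_e)\,2\xi_e\ge\ws{(\xi_u+\xi_v)\,\cl}.
\end{gather*}
\end{lemma}

\section{Two Inequalities for Pivot}\label{sec:tools}

A common way to analyze Pivot is to compare, in each round, what the algorithm and the optimum pay on the pairs decided in that round. That comparison cannot give $5/3$. Take a block of $j$ nodes that are always together, and $q$ further nodes. Each further node independently joins the block with probability $1/\sqrt2$ and is otherwise a singleton. Treat ties as non-edges. A single cluster is optimal, and for $1\ll j\ll q$ the ratio in the first round tends to
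\[
\frac{1/4+1/\sqrt2}{5/4-1/\sqrt2}\approx1.76 .
\]
Pivot recovers only in later rounds, when it separates the $q$ nodes from one another. We begin with an inequality that takes such later rounds into account.

\subsection{Non-Edges That Stay Apart}

The following lemma holds for Pivot on an arbitrary graph.

\begin{lemma}\label{lem:stop}
Let $u\in V$, $W\subseteq N(u)$ and $Y\subseteq V\setminus N[u]$. Let $c_w\ge0$ for $w\in W$, and let $\psi_v\in[0,1]$ for $v\in Y$. Then
\[
2\sum_{\substack{w\in W,\ v\in Y\\ wv\in E}}c_w\psi_v\,\tau(u,w,v)
\ \le\ \sum_{w,w'\in W}c_wc_{w'}\,\tau(u,w,w')+\sum_{v\in Y}\psi_v(1-y_{uv}).
\]
\end{lemma}

\begin{proof}
It is enough to treat $\psi\equiv1$. The general case follows by applying that case to $\{v\in Y:\psi_v>t\}$ and integrating over $t\in[0,1]$.

We first record a crude bound. For $w\in N(u)$, equation \eqref{eq:y} gives
\[
\sum_{v\in N(w)\setminus N[u]}\tau(u,w,v)\le y_{uw}\le1 .
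\]
After any round, the rest of the run is a run of Pivot on the active subgraph. So the following holds conditionally on any history:
\begin{quote}
$(*)$\quad For each active neighbor $w$ of $u$, the expected number of non-neighbors of $u$ that are later clustered with $u$ by the pivot $w$ is at most 1.
\end{quote}

Write $c(S)=\sum_{w\in S}c_w$. We define three random variables. Let $J$ be the number of nodes of $Y$ that end outside the cluster of $u$. If the pivot of that cluster is a node $w\in W$, chosen in round $i$, put
\[
H=c_w\,c(W\cap U_i),\qquad F=c_w\,|Y\cap N(w)\cap U_i| .
\]
Otherwise put $H=F=0$. The lemma says that $\EE[H+J-2F]\ge0$.

Consider the first round whose pivot lies in $N[u]\cup Y$. Such a round exists, and $u$ is active when it starts. Condition on the number of this round and on all earlier pivots. Let $N'$, $W'$ and $Y'$ be the active parts of $N(u)$, $W$ and $Y$. The pivot is uniform on $\{u\}\cup N'\cup Y'$. Put
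\[
\alpha=\sum_{v\in Y'}c(W'\cap N(v)),\qquad \beta=\sum_{v\in Y'}|N'\setminus N(v)| .
\]
We add up the conditional expectations of $H+J-2F$ over the possible pivots.
\begin{enumerate}
\item The pivot $u$ gives $H=F=0$, and contributes at least 0.

\item A pivot $z\in N'$ takes $u$ into its cluster and leaves out $Y'\setminus N(z)$. Summed over all $z\in N'$, the values of $H$ total $c(W')^2$, those of $F$ total $\alpha$, and those of $J$ total at least $\beta$. The contribution is at least $c(W')^2+\beta-2\alpha$.

\item A pivot $v\in Y'$ leaves $u$ active, with active neighbors $N'\setminus N(v)$. By $(*)$, the conditional expectation of $J$ is at least $|Y'|-|N'\setminus N(v)|$, and that of $F$ is at most $c(W'\setminus N(v))$. Summed over all $v\in Y'$, the contribution is at least
\[
|Y'|^2-\beta-2\bigl(|Y'|\,c(W')-\alpha\bigr).
\]
\end{enumerate}
Both $\alpha$ and $\beta$ cancel, and the total is at least $\bigl(c(W')-|Y'|\bigr)^2\ge0$.
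\end{proof}

We now let the input clusterings choose $W$ and $Y$. Give each edge a weight $c_e\ge0$ and each non-edge a weight $\psi_e\in[0,1]$. For every node $u$ and every cluster $A$ of $\X$ with $u\notin A$, apply Lemma~\ref{lem:stop} with $W=A\cap N(u)$, $Y=A\setminus N(u)$ and the weights $c_{uw}$, $\psi_{uv}$. Then sum over $u$ and $A$, and average over $\X$.

On the left side, a bad triple with center $w$ appears from its end $u$ when $\X$ puts $w,v$ together and apart from $u$. This has probability $a-\nu$. Likewise it appears from its end $v$ with probability $b-\nu$. In the first sum on the right, a wedge appears with probability $p$, so that sum becomes $2\ws{c_uc_v\,p}$ in wedge notation. In the last sum, a non-edge $e$ appears from each of its two endpoints with probability $d_e$. Dividing by 2, we obtain the following.

\begin{lemma}\label{lem:nonedges}
For all edge weights $c_e\ge0$ and non-edge weights $\psi_e\in[0,1]$,
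\[
\sum_{e\notin E}(1-y_e)\,d_e\psi_e\ \ge\
\ws{\psi_{uv}\bigl(c_u(a-\nu)+c_v(b-\nu)\bigr)\,\op-c_uc_v\,p}.
\]
\end{lemma}

\subsection{The Neighborhood of a Node}

Lemmas~\ref{lem:edges} and~\ref{lem:nonedges} will reduce each of our upper bounds to an inequality $\ws{M}\ge0$, where $M$ is negative on some wedges. To prove such inequalities we need a fact about real functions. Write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$.

\begin{lemma}\label{lem:tilt}
Let $r$ be a step function on $[0,1]$ with $\int r=0$. There is a function $\theta:[0,1]\to[1/2,2]$ with $\int\theta=1$ and $\int\theta r^2\ge2\int r_+^2$.
\end{lemma}

\begin{proof}
Choose a set $T$ of measure $1/3$ and a number $t$ such that $r\ge t$ on $T$ and $r\le t$ off $T$. Let $\theta=2$ on $T$ and $\theta=1/2$ elsewhere. Then $\int\theta=1$, and
\[
\int\theta r^2-2\int r_+^2\ \ge\ \frac12\int r_-^2-\frac32\int_{T^c}r_+^2 .
\]
If $t\le0$, the last integral vanishes and we are done. Otherwise let $\ell=\int_{T^c}r_+$ and $\mu=1/3+\ell/t$. The set $\{r>0\}$ has measure at least $\mu$, and $\int r_-=\int r_+\ge t\mu>0$. In particular $\mu<1$. By the Cauchy--Schwarz inequality,
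\[
\int r_-^2\ \ge\ \frac{t^2\mu^2}{1-\mu}\ \ge\ t^2(3\mu-1)\ =\ 3t\ell\ \ge\ 3\int_{T^c}r_+^2 .
\]
The second step uses $\mu^2-(3\mu-1)(1-\mu)=(2\mu-1)^2\ge0$.
\end{proof}

Call a neighbor $u$ of the center $w$ \emph{inner} if $\C^*$ puts it with $w$, and \emph{outer} otherwise. We will use two facts repeatedly. If $u$ is outer, then $\xi_u=x_u$. If both ends of an open wedge are inner, then $\xi_{uv}=x_{uv}$.

\begin{lemma}\label{lem:nbhd}
Let $\phi:[0,1/2]\to[0,\infty)$, and let $M$ be a symmetric function on wedges such that
\begin{enumerate}
\item[(i)] $M\ge2\phi(a)\phi(b)\,\nu$ when $u$ and $v$ are inner;
\item[(ii)] $M\ge2\phi(b)\min\{\nu,\ 2\nu-b+x_u\}$ when $u$ is outer and $v$ is inner;
\item[(iii)] $M\ge\min\{2\nu+x_u+x_v,\ \ 8\nu-1+4(x_u+x_v)\}$ when $u$ and $v$ are outer.
\end{enumerate}
Then $\ws{M}\ge0$.
\end{lemma}

\begin{proof}
By the definition of $\tau$,
\[
2\ws{M}=\EE\sum_i\frac1{|U_i|}\sum_{w\in U_i}\ \sum_{u,v\in N(w)\cap U_i}M(w;u,v).
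\]
So it suffices to fix $w$ and $B\subseteq N(w)$, and to show that $\sum_{u,v\in B}M(w;u,v)\ge0$.

Realize $\X$ as a step function on $[0,1]$, with one interval for each input. For $u\in B$, let $\chi_u$ be the indicator that $\X$ separates $u$ from $w$. Then $\int\chi_u=a$ and $\int\chi_u\chi_v=\nu$. Define
\[
f_u=\frac{d_{wu}-\chi_u}{1-d_{wu}},\qquad
h=\sum_{v\in B\text{ inner}}\phi(d_{wv})\,\chi_v,\qquad
r=\sum_{u\in B\text{ outer}}f_u .
\]
We have $h\ge0$ and $\int f_u=0$. Also $|f_u|\le1$, because $d_{wu}\le1/2$. Let $\theta$ be the function that Lemma~\ref{lem:tilt} gives for $r$.

\emph{Two inner ends.} By (i), these wedges contribute at least $2\int h^2$.

\emph{One outer end $u$ and one inner end $v$.} We have
\[
-\int f_u\chi_v=\frac{\nu-ab}{1-a}\le\min\{\nu,\ 2\nu-b+x_u\}.
\]
The first bound holds because $\nu\le b$. The second holds because $\frac1{1-a}\le2$, $\frac a{1-a}=\frac{1-x_u}{1+x_u}\ge1-2x_u$, and $2b\le1$. By (ii), these wedges, taken in both orders, contribute at least $-4\int hr$.

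\emph{Two outer ends.} Let $\rho=\int f_uf_v$. Then
\[
1+\rho=\frac{1-a-b+\nu}{(1-a)(1-b)}\le4\nu+2(x_u+x_v).
\]
The functions $1-f_uf_v$ and $1+f_uf_v$ are nonnegative, and $1/2\le\theta\le2$. Hence
\begin{align*}
\int\theta f_uf_v&=1-\int\theta\,(1-f_uf_v)\le\tfrac12(1+\rho)\le2\nu+x_u+x_v,\\
\int\theta f_uf_v&=\int\theta\,(1+f_uf_v)-1\le2(1+\rho)-1\le8\nu-1+4(x_u+x_v).
\end{align*}
By (iii), these wedges contribute at least $\int\theta r^2\ge2\int r_+^2$.

Since $h\ge0$, the three contributions add up to at least $\int(2h^2-4hr_++2r_+^2)=2\int(h-r_+)^2\ge0$.
\end{proof}

\section{Approximation Results}\label{sec:results}

For an open wedge, write $\Xi=\xi_u+\xi_v+\xi_{uv}$. Both proofs below assign a budget $B_e$ to each pair and use the splitting
\begin{equation}\label{eq:split}
\sum_eB_e-\lambda\sum_ey_ex_e
=\sum_ey_e(B_e-\lambda x_e)+\sum_{e\in E}(1-y_e)B_e+\sum_{e\notin E}(1-y_e)B_e .
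\end{equation}
The three sums on the right are handled by equation \eqref{eq:y}, Lemma~\ref{lem:edges} and Lemma~\ref{lem:nonedges}, in that order.

\subsection{Pivot Alone}

\begin{theorem}\label{thm:main}
On every consensus clustering instance,
\[
\Piv\ \le\ \OPT+\tfrac23\,\LB\ \le\ \tfrac53\,\OPT .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:opt} and \eqref{eq:piv}, we must show that \eqref{eq:split} is nonnegative for $B_e=2m_e+3\xi_e$ and $\lambda=3$.

By \eqref{eq:y} and \eqref{eq:open}, the first sum equals
\[
\ws{\bigl(2(1+K)+3\Xi-3(1-2K)\bigr)\op}=\ws{(8K-1+3\Xi)\,\op}.
\]
By Lemma~\ref{lem:edges}, the second sum is at least $\ws{\bigl(2K+\tfrac32(\xi_u+\xi_v)\bigr)\cl}$. For the third, apply Lemma~\ref{lem:nonedges} with $c_e=1$ and $\psi_e=s_e/d_e\le1$, and then use \eqref{eq:K}:
\[
\sum_{e\notin E}(1-y_e)\,2s_e\ \ge\ \ws{\tfrac{2s}{d}(a+b-2\nu)\,\op-2p}\ \ge\ \ws{(2s-2\nu)\,\op-2p}.
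\]
Add the three bounds and use $K=\nu+p$. We find that \eqref{eq:split} is at least $\ws{M}$, where
\[
M=\begin{cases}
2\nu+\tfrac32(\xi_u+\xi_v)&\text{on closed wedges},\\[2pt]
6K-x_{uv}+3\Xi\ =\ 8K-1+x_u+x_v+3\Xi&\text{on open wedges}.
\end{cases}
\]

We check the conditions of Lemma~\ref{lem:nbhd} with $\phi\equiv1$. A closed wedge has $M\ge2\nu$, which gives (i) and (ii). If both of its ends are outer, it has $M\ge2\nu+x_u+x_v$, which gives (iii). For an open wedge we use $K\ge\nu$.
\begin{enumerate}
\item[(i)] Here $\xi_{uv}=x_{uv}$, so $M\ge6K\ge2\nu$.
\item[(ii)] Here $\xi_u=x_u$, so $M\ge8\nu-1+x_v+4x_u=8\nu-2b+4x_u\ge2(2\nu-b+x_u)$.
\item[(iii)] Here $\xi_u=x_u$ and $\xi_v=x_v$, so $M\ge8\nu-1+4(x_u+x_v)$.
\end{enumerate}
Therefore $\ws{M}\ge0$.
\end{proof}

\subsection{The Better of Pivot and a Random Input}

By \eqref{eq:inp}, a random input saves $2m_e^2$ on each pair against the bound $2m_e$. We use this saving as the budget for Pivot.

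\begin{theorem}\label{thm:best}
On every consensus clustering instance, $\Piv+\Inp\le3\,\OPT$. Hence the better of Pivot and a random input clustering is an expected $3/2$-approximation.
\end{theorem}

\begin{proof}
By \eqref{eq:opt}, \eqref{eq:piv} and \eqref{eq:inp}, we must show that \eqref{eq:split} is nonnegative for $B_e=2m_e^2+3\xi_e$ and $\lambda=1$.

For an open wedge let $\Pi=x_ux_v+x_ux_{uv}+x_vx_{uv}$. Its three margins sum to $1-2K$, so their squares sum to $(1-2K)^2-2\Pi$. Since $2m_e^2=(1-x_e)^2/2$, the first sum in \eqref{eq:split} equals
\[
\ws{(2K+2K^2-\Pi+3\Xi)\,\op}.
\]
By Lemma~\ref{lem:edges}, the second sum is at least $\ws{\bigl(K(a+b)+\tfrac32(\xi_u+\xi_v)\bigr)\cl}$.

For the third sum, apply Lemma~\ref{lem:nonedges} with $c_e=2d_e$ and $\psi_e=2s_e^2/d_e\le1$. In an open wedge $a+b\ge d\ge\nu$, so \eqref{eq:K} gives
\[
a(a-\nu)+b(b-\nu)\ge\tfrac12(a+b)(a+b-2\nu)\ge\tfrac12\,d\,(d-\nu).
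\]
We also have $2s^2\le s$ on open wedges, and $4ab\le a+b\le1$ on all wedges. Hence
\[
\sum_{e\notin E}(1-y_e)\,2s_e^2\ \ge\ \ws{(2s^2d-s\nu)\,\op-(a+b)\,p}.
\]
Add the three bounds, and note that $2K-(a+b)p\ge2\nu$. We find that \eqref{eq:split} is at least $\ws{M}$, where
\[
M=\begin{cases}
(a+b)\nu+\tfrac32(\xi_u+\xi_v)&\text{on closed wedges},\\[2pt]
(2-s)\nu+2K^2-\Pi+2s^2d+3\Xi&\text{on open wedges}.
\end{cases}
\]

We apply Lemma~\ref{lem:nbhd} to $2M$ with $\phi(t)=\sqrt{2t}$. Write $\phi=\sqrt{2b}$, so that $\phi\le\frac12+b\le1$. In the three cases of the lemma, it suffices to show
\[
\text{(i) } M\ge2\sqrt{ab}\,\nu,\qquad
\text{(ii) } M\ge\phi\min\{\nu,\ 2\nu-b+x_u\},\qquad
\text{(iii) } M\ge\nu+\tfrac12(x_u+x_v).
\]

\emph{Closed wedges.} Case (i) follows from $a+b\ge2\sqrt{ab}$. In case (ii),
\[
\phi\nu\le(a+b+x_u/2)\,\nu\le(a+b)\nu+\tfrac32x_u=M .
\]
In case (iii), $a+b=1-(x_u+x_v)/2$ gives $M=\nu+\frac{3-\nu}2(x_u+x_v)$, which is large enough.

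\emph{Open wedges, case (i).} By \eqref{eq:open}, $x_u+x_v\le2s\le1$. So $\Pi\le s^2+x_{uv}\le2s^2d+\Xi$, and $M\ge\frac32\nu\ge2\sqrt{ab}\,\nu$.

\emph{Open wedges, case (iii).} The margins sum to at most 1, so $\Pi\le x_u+x_v\le\Xi$. Hence $M\ge\frac32\nu+2(x_u+x_v)$.

\emph{Open wedges, case (ii).} By \eqref{eq:open}, $x_{uv}\le2b-2K$ and $s=(x_u+x_v)/2+K$. Together with $\nu\le K$, these give
\[
\Pi\le x_u+x_vx_{uv}\le x_u+2bx_v-2Kx_v,\qquad s\nu\le x_u+2Kx_v+2K^2 .
\]
Since $\Xi\ge x_u$, it follows that
\[
M\ge2\nu+x_u+2s^2d-2bx_v .
\]
The function $t^2(1-t)$ increases on $[0,1/2]$, and $x_v/2\le s\le1/2$. So $2s^2d\ge\frac12x_v^2(\frac12+b)\ge\frac12\phi x_v^2$. Using $b=\phi^2/2$, we get
\[
2s^2d+\phi b\ \ge\ \tfrac12\phi\,(x_v^2+\phi^2)\ \ge\ \phi^2x_v\ =\ 2bx_v .
\]
Thus $M\ge2\nu+x_u-\phi b\ge\phi\,(2\nu-b+x_u)$.

All conditions hold, so $\ws{M}\ge0$.
\end{proof}

\subsection{Sampling the Input Clusterings}\label{sec:sampling}

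Following Cordner and Kollios \cite{ck}, we can run Pivot on a sample of the inputs. Draw $R\ge2$ inputs independently with replacement, and let $\varepsilon=1/\sqrt R$. Let $\hat d_e$ and $\widehat{\Cost}$ be the distances and the cost defined by the sample. Let $\C$ be the output of Pivot on the sample, and put $\Piv_R=\EE\,\Cost(\C)$.

A pair $e$ adds $\frac12\pm(d_e-\frac12)$ to $\Cost(\C)$, and it adds $\frac12\pm(\hat d_e-\frac12)$ to $\widehat{\Cost}(\C)$ with the same sign. Whichever sign occurs, its contribution to $(1-\varepsilon)\Cost(\C)-\widehat{\Cost}(\C)$ is at most
\[
-\frac\varepsilon2+\bigl|(\hat d_e-d_e)+\varepsilon(d_e-\tfrac12)\bigr| .
\]
The expression inside the absolute value has second moment $d_e(1-d_e)/R+\varepsilon^2(d_e-\frac12)^2=\varepsilon^2/4$. So the expected contribution is at most 0, and
\[
(1-\varepsilon)\,\Piv_R\le\EE\,\widehat{\Cost}(\C).
\]

The sample is itself a consensus instance. Its expected optimum is at most $\EE\,\widehat{\Cost}(\C^*)=\OPT$, and $\EE\sum_e2\hat d_e(1-\hat d_e)=(1-\varepsilon^2)\,\Inp$. Applying Theorems~\ref{thm:main} and~\ref{thm:best} to the sample gives
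\[
(1-\varepsilon)\,\Piv_R\le\tfrac53\,\OPT,\qquad
(1-\varepsilon)\,\Piv_R+(1-\varepsilon^2)\,\Inp\le3\,\OPT .
\]
We have proved the following.

\begin{theorem}\label{thm:sample}
Let $R\ge2$. Pivot on $R$ sampled inputs has expected approximation ratio at most $\frac53/(1-R^{-1/2})$. The better of its output and a random input has expected approximation ratio at most $3/(2-R^{-1/2}-R^{-1})$.
\end{theorem}

The corresponding estimates in \cite{ck} use a normal approximation and never fall below 2 and $11/7$. Our first bound is below 2 for $R\ge37$. Our second is below $11/7$ for $R\ge144$. From these sample sizes on, the guarantees are better than those previously known for the same algorithms on all $k$ inputs.

\section{Worst-Case Instances}\label{sec:lower}

\subsection{Rows and Columns}

Let $V$ be a $q\times q$ grid with $q\ge2$. Take two inputs, the partition into rows and the partition into columns. Two nodes on a common line have distance $1/2$, and all other pairs have distance 1. The partition into rows has cost $\LB$, so
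\[
\OPT=L:=q^2(q-1)/2 .
\]

Suppose first that ties are edges. If the active nodes form a $j\times j$ subgrid, any pivot takes its row and its column, and leaves a $(j-1)\times(j-1)$ subgrid. The new cluster contains $(j-1)^2$ non-edges, each of margin 1. Every edge has margin 0. Every pivot order therefore costs
\[
L+\sum_{j=1}^q(j-1)^2=\Bigl(\frac53-\frac1{3q}\Bigr)L .
\]

To remove the ties, let $k\ge3$ be odd. Use $(k-1)/2$ copies of each of the two partitions, and one input in which the whole grid is a single cluster. The majority graph is unchanged and no pair is tied. As $k\to\infty$, the cost of each clustering converges to its cost in the two-input instance. Letting $q\to\infty$ afterwards and recalling Theorem~\ref{thm:main}, we obtain our main result.

\begin{theorem}\label{thm:exact}
The worst-case expected approximation ratio of Pivot for consensus clustering is exactly $5/3$, under every tie-breaking rule. Moreover, for each $\delta>0$ there is an instance without ties on which every pivot order costs at least $(5/3-\delta)\,\OPT$.
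\end{theorem}

In particular, neither choosing pivots cleverly in the majority graph nor keeping the best of many runs improves the worst case.

\subsection{Adding Nearly Unanimous Pairs}

Take the grid instance without ties, with $q$ divisible by 3, and let $D=2L/3$. Add $k$ groups, each consisting of $D$ disjoint pairs of new nodes. Input $i$ splits the pairs of group $i$ into singletons, and makes each of the other new pairs a cluster of its own.

Each new pair has distance $1/k$. Pivot and the optimum keep all of them together and pay $D$ on them. Every input pays $2D(1-1/k)$ on them. As $k\to\infty$, every clustering pays at least $L-o(1)$ on the grid. In this limit the optimum tends to $L+D=5L/3$, every input costs at least $L+2D-o(1)=7L/3-o(1)$, and the cost of every pivot order tends to $(7/3-1/(3q))L$. Together with Theorem~\ref{thm:best}, this gives the following.

\begin{theorem}
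The worst-case expected approximation ratio of the better of Pivot and a random input lies in $[7/5,\,3/2]$. The lower bound holds even with the best pivot order and the best input.
\end{theorem}

\subsection{General Metric Weights}

Take a center at distance $1/2-\delta$ from each of $q$ leaves, and put the leaves at distance $1-2\delta$ from one another. For small $\delta>0$ this is a metric whose majority graph is a star. As $\delta\to0$, both $\LB$ and $\OPT$ tend to $q/2$. With probability $1/(q+1)$ the center is the first pivot, and then all $\binom q2$ pairs of leaves are flipped. So $\Piv/\OPT$ tends to $1+(q-1)/(q+1)$.

The ratio 2 of Ailon et al.\ is therefore tight for weights that only satisfy the triangle inequality. The improvement to $5/3$ depends on the weights coming from clusterings.

\section{Conclusion}

We proved that the approximation ratio of Pivot is exactly $5/3$ for consensus clustering, while it is exactly 2 for general metric weights. We also improved the guarantee for the better of Pivot and a random input from $11/7$ to $3/2$, and extended both upper bounds to sampled inputs. We did not determine the exact ratio of the better-of-two algorithm, which may be as low as $7/5$, or the exact ratio of Pivot for a fixed sample size. Lemma~\ref{lem:stop} holds on every graph, so it may help in other settings where a round-by-round analysis of Pivot is not tight.

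\begin{thebibliography}{99}

\bibitem{acn}
N.~Ailon, M.~Charikar, and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{Journal of the ACM}, 55(5), article 23, 2008.

\bibitem{azgor}
S.~R. Azgor, D.~Chakraborty, K.~Chatterjee, D.~Das, and T.-L. Nguyen.
Consensus clustering: online and fully dynamic.
arXiv:2612.11343, 2026.

\bibitem{bbc}
N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering.
\emph{Machine Learning}, 56:89--113, 2004.

\bibitem{bccgm}
S.~Behnezhad, M.~Charikar, V.~Cohen-Addad, A.~Ghafari, and W.~Ma.
Correlation clustering beyond the Pivot algorithm.
arXiv:2404.06797, 2024.

\bibitem{bddj}
P.~Bonizzoni, G.~Della Vedova, R.~Dondi, and T.~Jiang.
On the approximation of correlation clustering and consensus clustering.
\emph{Journal of Computer and System Sciences}, 74(5):671--696, 2008.

\bibitem{cao}
N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl.
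Understanding the cluster linear program for correlation clustering.
In \emph{STOC}, 2024.

\bibitem{carmel}
A.~Carmel and R.~Krauthgamer.
Coresets for $k$-means: when does uniform sampling suffice?
arXiv:2610.31491, 2026.

\bibitem{charikar}
M.~Charikar.
Similarity estimation techniques from rounding algorithms.
In \emph{STOC}, 2002.

\bibitem{cln}
V.~Cohen-Addad, E.~Lee, and A.~Newman.
Correlation clustering with Sherali--Adams.
In \emph{FOCS}, 2022.

\bibitem{ck}
N.~Cordner and G.~Kollios.
Efficient correlation clustering methods for large consensus clustering instances.
arXiv:2307.03818, 2023.

\bibitem{fkkt}
N.~Fischer, E.~Kipouridis, J.~Klausen, and M.~Thorup.
A faster algorithm for constrained correlation clustering.
arXiv:2501.03154, 2025.

\bibitem{gmt}
A.~Gionis, H.~Mannila, and P.~Tsaparas.
Clustering aggregation.
\emph{ACM Transactions on Knowledge Discovery from Data}, 1(1), 2007.

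\bibitem{gf}
A.~Goder and V.~Filkov.
Consensus clustering algorithms: comparison and refinement.
In \emph{ALENEX}, 2008.

\bibitem{lty}
D.~R. Lolck, M.~Thorup, and S.~Yan.
Pivot based correlation clustering in the presence of good clusters.
arXiv:2603.12052, 2026.

\bibitem{vzw}
A.~van Zuylen and D.~P. Williamson.
Deterministic pivoting algorithms for constrained ranking and clustering problems.
\emph{Mathematics of Operations Research}, 34(3):594--620, 2009.

\end{thebibliography}

\end{document}
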